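\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hy}[1]{\textup{(}$\mathbf{H_{#1}}$\textup{)}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Finite-Time Stabilization of Bilinear Systems with a Positive Non-Coercive Control Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\dot y=Ay+uBy$ in a Hilbert space, where $A$ generates a quasi-contractive semigroup and $B$ is bounded, self-adjoint and nonnegative. Fenza, Labbadi and Ouzahra stabilized it in finite time under three structural assumptions, together with nilpotency of the semigroup on the unobservable subspace $\W$. In a separable space, we replace the three assumptions by one condition. With nilpotency, it is necessary and sufficient for finite-time stabilization by a stationary feedback $u\le0$ under which small states reach $\W$ in small time. This feedback is discontinuous, and uniqueness holds among solutions with right-continuous control. We also construct feedback laws that are locally Lipschitz outside $\W$ in two cases. If $\ker B$ is invariant, nilpotency alone is necessary and sufficient; in particular, every injective $B$ gives stabilization in any prescribed time. If $A$ is self-adjoint, stabilization in arbitrarily small time with $u\le0$ is possible exactly when $\ker B$ meets the form domain of $A$ only at zero. We apply the results to heat and transport equations, and treat wave and beam equations with time-dependent gains.
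\end{abstract}

\begin{keyword}
Bilinear systems \sep Finite-time stabilization \sep Fixed-time stabilization \sep Non-coercive control operator \sep Space decomposition.
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns the bilinear system
\begin{equation}\label{sys}
\begin{cases}
\frac{d}{dt}y(t)=Ay(t)+u(t)By(t),\quad t>0,\\
y(0)=y_0,
\end{cases}
\end{equation}
in a real Hilbert space $\calH$, with a scalar control $u$. Throughout, $A$ generates a $C_0$-semigroup with $\|S(t)\|\le e^{\omega t}$, $\omega\ge0$, and $B=B^*\ge0$ is bounded. We look for a feedback under which every solution vanishes in finite time.

The finite-dimensional Lyapunov theory of this property is developed in \cite{BB}. In infinite dimension, it has been studied through homogeneity \cite{PCR,SJ}, for the bilinear heat equation \cite{O21}, and for outputs of abstract systems \cite{NO}. The closest work is that of Fenza, Labbadi and Ouzahra \cite{FLO}, who split the state along the unobservable subspace
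\[
\W=\{y\in\calH:\ BS(t)y=0\ \text{ for all }t\ge0\}.
\]
Their main result, \cite[Theorem 3.4]{FLO}, gives global finite-time stability under four assumptions: invariance of $\W^\perp$ \Hy1, an upper bound on $\langle Ay,By\rangle$ \Hy2, a spectral gap for $B$ \Hy3, and $S(\delta)=0$ on $\W$ \Hy4. Their control is nonpositive, and the time $T_1(y_0)$ needed to reach $\W$ tends to zero with $y_0$.

The later results that we know also keep some coercivity. In \cite[Theorem 9.6]{O26}, $B$ is coercive on $(\ker B)^\perp$ and this space is invariant. For additive controls, \cite{FLO2} obtains fixed-time stability under a coercivity assumption, and \cite{LRC} obtains fixed-time convergence modulo the kernel of the control operator.

We first observe that \Hy1--\Hy3 force $\ker B=\W$ and coercivity of $B$ on $\W^\perp$ (Proposition \ref{prop:old}). We then improve \cite[Theorem 3.4]{FLO} in three ways.
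\begin{itemize}
\item For separable $\calH$, Theorem \ref{thm:main} characterizes the systems that can be stabilized in finite time with $u\le0$ and $T_1(y_0)\to0$ as $y_0\to0$. Assumptions \Hy1--\Hy3 are replaced by one approximate damping condition \Hy0. The settling time can be bounded, uniformly in $y_0$, by any number greater than $\delta$, and by no number smaller than $\delta$. The feedback is stationary but discontinuous, and solutions are required to have a right-continuous control.
\item If $\ker B=\W$, Theorem \ref{thm:lip} gives a feedback that is locally Lipschitz outside $\W$ under \Hy4 alone. This covers every system satisfying \Hy1--\Hy4, with a better bound on the settling time. It also covers every injective $B$, even a compact one, with no relation between $A$ and $B$.
\item If $A$ is self-adjoint, Theorem \ref{thm:sa} reduces the characterization to $D(|A|^{1/2})\cap\ker B=\{0\}$, again with a locally Lipschitz feedback. The kernel may be infinite-dimensional and not invariant. For instance, the heat equation on a bounded domain can be stabilized in any prescribed time from suitable open sets of arbitrarily small measure.
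\end{itemize}
Without coercivity, the main difficulty is well-posedness, because the gain could blow up while the state stays away from zero. The feedback laws below are built to exclude this.

Section 2 collects facts on bilinear evolution equations. Section 3 proves the general characterization and treats invariant kernels. Section 4 deals with self-adjoint generators. Applications are given in Section 5, and Section 6 concludes.

\section{Review on bilinear evolution equations}

We call $\kappa=-u$ the \emph{gain}, and we call the control \emph{damping} if $\kappa\ge0$. For $\kappa\in L^1(0,T)$, the equation
\begin{equation}\label{mild}
y(t)=S(t)y_0-\int_0^t\kappa(\tau)S(t-\tau)By(\tau)\,d\tau
\end{equation}
has a unique continuous solution $y(t)=U_\kappa(t)y_0$, called the mild solution, and $U_\kappa(t)$ is a bounded linear operator. The usual energy inequality reads
\begin{equation}\label{energy}
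\|y(t)\|^2\le\|y(s)\|^2+2\int_s^t\big(\omega\|y\|^2-\kappa\langle By,y\rangle\big)\,d\tau,\qquad s\le t.
\end{equation}
In particular, $\|U_\kappa(t)\|\le e^{\omega t}$ when $\kappa\ge0$.

\begin{theorem}[{\cite[Theorem 3.6]{BMS}}]\label{thm:bms}
If $\kappa_n\to\kappa$ weakly in $L^1(0,T)$, then $U_{\kappa_n}(\cdot)y_0\to U_\kappa(\cdot)y_0$ in $C([0,T],\calH)$.
\end{theorem}

Finite-time feedback laws, including that of \cite{FLO}, produce gains that are not integrable up to the extinction time. The next definition allows this.

\begin{definition}\label{def:sol}
A control $u$ is \emph{admissible} if for every $t\ge0$ there is $h>0$ with $u\in L^1(t,t+h)$. A \emph{trajectory} for $u$ is a continuous function $y:[0,\infty)\to\calH$ that is a mild solution on each such interval. A \emph{solution of the closed loop} $u=f(y)$ is a trajectory whose control is $t\mapsto f(y(t))$, this function being right-continuous.
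\end{definition}

A trajectory with $y(s)\in\W$ equals $S(t-s)y(s)\in\W$ for $t\ge s$, whatever the control. Right-continuity is therefore automatic if $f$ vanishes on $\W$ and is continuous outside $\W$.

\begin{lemma}\label{lem:step}
Let $y$ be a trajectory and $T\ge0$. Then $y(T)$ is a limit of vectors $U_\kappa(T)y(0)$, where $\kappa$ is an integer-valued step function. If the control is damping, one can take $\kappa\ge0$.
\end{lemma}

\begin{proof}
Let $R_T$ be the closure of this set of vectors. Suppose that $T_0=\inf\{T:y(T)\notin R_T\}$ is finite. We have $y(0)\in R_0$. If $T_0>0$, then $S(T_0-t)y(t)\in R_{T_0}$ for $t<T_0$, and we let $t\uparrow T_0$. In both cases $y(T_0)\in R_{T_0}$.

The gain is integrable on some interval $(T_0,T_0+h)$. There it is an $L^1$ limit of step functions, each of which is a weak limit of integer-valued step functions. Both approximations can preserve nonnegativity. Theorem \ref{thm:bms} gives $y(T)\in R_T$ on $[T_0,T_0+h]$, a contradiction.
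\end{proof}

\begin{lemma}\label{lem:fast}
Fix $y_0\in\calH$ and $s>0$, and write $K(t)=\int_0^t\kappa$. Then
\[
\lim_{h\to0}\ \sup\big\{\|U_\kappa(t)y_0-e^{-K(t)B}y_0\|:\ \kappa\ge0,\ t\le h,\ K(t)\le s\big\}=0 .
\]
\end{lemma}

\begin{proof}
Put $z(t)=e^{-K(t)B}y_0=y_0-\int_0^t\kappa Bz$ and $d(t)=U_\kappa(t)y_0-z(t)$. By \eqref{mild},
\[
d(t)=(S(t)-I)y_0-\int_0^t\kappa(\tau)(S(t-\tau)-I)Bz(\tau)\,d\tau-\int_0^t\kappa(\tau)S(t-\tau)Bd(\tau)\,d\tau .
\]
Let $m(h)$ be the supremum of $\|(S(\tau)-I)\xi\|$ over $\tau\le h$ and $\xi$ in the compact set $\{y_0\}\cup\{Be^{-\sigma B}y_0:0\le\sigma\le s\}$. Then $m(h)\to0$, and Gronwall's lemma gives $\|d(t)\|\le(1+s)\,m(h)\exp(s\|B\|e^{\omega h})$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $k:\calH\setminus\{0\}\to[0,\infty)$ be locally Lipschitz and $y_0\ne0$. The equation $\dot y=Ay-k(y)By$ has a unique maximal mild solution in $\calH\setminus\{0\}$, defined on some $[0,T)$. If $T<\infty$ and $\inf_t\|y(t)\|>0$, then $k(y(t))$ is unbounded on $[0,T)$.
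\end{lemma}

\begin{proof}
Local existence and uniqueness follow from the contraction principle. If $\kappa=k(y(\cdot))$ were bounded, $y(t)=U_\kappa(t)y_0$ would have a nonzero limit at $T$, and the solution could be continued.
\end{proof}

\section{Finite-time stability of bilinear systems}

\subsection{Problem statement}

Let $P$ be the orthogonal projection onto $X=\W^\perp$. For a trajectory issued from $y_0$, set
\[
T_1(y_0)=\inf\{t:\ y(t)\in\W\},\qquad T^*(y_0)=\inf\{t:\ y(t)=0\}.
\]

\begin{definition}
A closed loop is \emph{globally finite-time stable} if it has a unique solution for every $y_0$, the origin is Lyapunov stable, and the settling time $T^*(y_0)$ is always finite.
\end{definition}

The assumptions of \cite{FLO} are the following.
\begin{itemize}
\item[\Hy1] $S(t)X\subset X$ for all $t\ge0$.
\item[\Hy2] $\langle Ay,By\rangle\le\varphi(y)\|By\|^2$ on $X\cap D(A)$, where $\varphi\ge0$ and $\Upsilon(y)=\varphi(y)By$ has a globally Lipschitz extension to $X$.
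\item[\Hy3] $\gamma\langle By,y\rangle\le\|By\|^2$ on $X$, for some $\gamma>0$.
\item[\Hy4] $S(t)\W=\{0\}$ for some $t\ge0$. The least such $t$ is denoted by $\delta$.
\end{itemize}
Under them, \cite[Theorem 3.4]{FLO} and its proof give, for $0<\mu<\frac12$, a damping feedback with
\begin{equation}\label{old}
T_1(y_0)\le\frac{\langle By_0,y_0\rangle^\mu}{2\gamma\mu},\qquad T^*(y_0)\le\max(T_1(y_0),\delta).
\end{equation}
The next proposition shows how restrictive the first three assumptions are.

\begin{proposition}\label{prop:old}
If \Hy1--\Hy3 hold, then $\ker B=\W$ and $\langle By,y\rangle\ge\gamma\|y\|^2$ on $X$.
\end{proposition}

\begin{proof}
We may assume $B\neq0$. Choose $e\in X$ with $Be\ne0$, and let $N=X\cap\ker B$. By \Hy3, the spectrum of $B|_X$ lies in $\{0\}\cup[\gamma,\infty)$. It therefore suffices to prove $N=\{0\}$.

By \Hy1, $X\cap D(A)$ is dense in $X$. Hence $\Upsilon(y)\in\R^+By$ for every $y\in X$ with $By\ne0$. For $z\in N$ this gives $\Upsilon(z\pm\varepsilon e)\in\pm\R^+Be$, and so $\Upsilon(z)=0$. If $C$ is the Lipschitz constant of $\Upsilon$, then $\|\Upsilon(y)\|\le C\operatorname{dist}(y,N)\le C\gamma^{-1}\|By\|$. Thus, on $X\cap D(A)$,
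\[
\langle Ay,By\rangle\le\langle\Upsilon(y),By\rangle\le c\,\langle By,y\rangle,\qquad c=C\gamma^{-1}\|B\|.
\]
Gronwall's lemma and density give $\langle BS(t)y,S(t)y\rangle\le e^{2ct}\langle By,y\rangle$ on $X$. Hence $N\subset\W\cap X=\{0\}$.
\end{proof}

We replace \Hy1--\Hy3 by the following assumption.
\begin{itemize}
\item[\Hy0] For all $y\in\calH$ and $t>0$, \ $\inf\{\|PU_\kappa(t)y\|:\ 0\le\kappa\in L^1(0,t)\}=0$.
\end{itemize}
No rate and no uniformity in $y$ are required. In particular, \Hy0 holds if $Pe^{t(A-\lambda B)}\to0$ strongly as $\lambda\to\infty$, for each $t>0$.

The system can be decomposed without \Hy1. Since $\W$ is invariant and contained in $\ker B$, we have $PS(t)=PS(t)P$ and $B=PBP$. Therefore $S_1(t)=PS(t)|_X$ is a $C_0$-semigroup on $X$ with $\|S_1(t)\|\le e^{\omega t}$. Let $A_1$ be its generator. If $y$ is a trajectory of \eqref{sys}, then $x=Py$ is a trajectory of
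\begin{equation}\label{red}
\dot x=A_1x+uBx .
\end{equation}
Section 2 applies to \eqref{red}, whose propagator is $\bar U_\kappa(t)=PU_\kappa(t)|_X$.

\begin{lemma}\label{lem:lift}
Assume \Hy4, and let $k:X\to[0,\infty)$ with $k(0)=0$. Suppose that \eqref{red} with $u=-k(x)$ has a unique solution from each $x_0$, which first vanishes at a finite time $T_1(x_0)$ and has a locally bounded gain on $[0,T_1(x_0))$. Suppose also that $T_1$ is bounded on bounded sets. Then \eqref{sys} with $u=-k(Py)$ is globally finite-time stable, and
\begin{equation}\label{settle}
T^*\le T_1+\delta;\qquad\text{under \Hy1,}\quad T^*\le\max(T_1,\delta).
\end{equation}
\end{lemma}

\begin{proof}
Any solution projects onto the solution $x$ issued from $Py_0$. Its gain $\kappa$ is thus determined, and $y(t)=U_\kappa(t)y_0$ for $t<T_1$. We must show that this function has a limit at $T_1$. The controlled and free evolutions agree on $\W$, so
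\[
\|y(t)-S(t-s)y(s)\|\le2e^{\omega T_1}\|x(s)\|,\qquad s\le t<T_1 .
\]
Since $x(s)\to0$ as $s\uparrow T_1$, the Cauchy criterion gives a limit $y(T_1)\in\W$. The only continuation is $y(t)=S(t-T_1)y(T_1)$, which vanishes for $t\ge T_1+\delta$. Consequently $\|y(t)\|\le e^{\omega(T_1+\delta)}\|y_0\|$ for all $t$, which proves Lyapunov stability. Under \Hy1, $P$ commutes with $S(t)$, and $(I-P)y(t)=S(t)(I-P)y_0$ vanishes for $t\ge\delta$.
\end{proof}

\subsection{Well-posedness and stabilization in the general case}

We start with the necessary condition of \cite[Proposition 3.3]{FLO}. A category argument allows the extinction time to depend on the state.

\begin{proposition}\label{prop:nec}
If every $y_0\in\W$ is brought to zero in a finite time $T^*(y_0)$ by some admissible control, then \Hy4 holds and $\sup_{y_0}T^*(y_0)\ge\delta$.
\end{proposition}

\begin{proof}
The trajectory from $y_0\in\W$ is $S(t)y_0$. So $\W$ is the union of the closed subspaces $\W\cap\ker S(n)$, $n\in\N$, and by Baire's theorem one of them equals $\W$. The bound follows from the definition of $\delta$.
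\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\calH$ be separable. The following statements are equivalent.
\begin{itemize}
\item[(i)] \Hy0 and \Hy4 hold.
\item[(ii)] To each $y_0$ one can assign a trajectory with damping control so that $T^*(y_0)<\infty$ for all $y_0$, and $T_1(y_0)\to0$ as $y_0\to0$.
\item[(iii)] For every nondecreasing $\rho:(0,\infty)\to(0,\infty)$, there is a Borel function $k:X\to\N$ such that \eqref{sys} with $u=-k(Py)$ is globally finite-time stable, with solutions as in Definition \ref{def:sol}, and
\[
T_1(y_0)\le\rho(\|Py_0\|),\qquad y_0\notin\W .
\]
\end{itemize}
The feedback in (iii) can be chosen so that \eqref{settle} holds. In particular, when these statements hold, the infimum of $\sup_{y_0}T^*(y_0)$ over all stabilizing feedback laws is $\delta$.
\end{theorem}

\begin{proof}
Taking $\rho(r)=r$ shows that (iii) implies (ii).

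Assume (ii). Proposition \ref{prop:nec} gives \Hy4. Given $y$ and $t>0$, choose $c>0$ with $T_1(cy)<t$. The trajectory from $cy$ lies in $\W$ at time $t$, so Lemma \ref{lem:step} and linearity give \Hy0. Separability was not used here.

Now assume (i). We construct a feedback for \eqref{red}.

\emph{Step 1: a time-to-go function.} Fix $r>0$ and $\sigma>0$ with $e^{\omega\sigma}\le2$. Let $(x_n)_{n\ge1}$ be dense in $X$. By \Hy0 and Lemma \ref{lem:step}, there is an $\N$-valued step function $\kappa_n$ on $[0,2^{-n}\sigma]$ such that $Q_n=\bar U_{\kappa_n}(2^{-n}\sigma)$ satisfies $\|Q_nx_n\|\le r/4$.

List the steps of $\kappa_1$ from last to first, then those of $\kappa_2$ from last to first, and so on. Let $\lambda_i$ be the value of the $i$-th step in this list, and $\tau_i-\tau_{i-1}>0$ its length, with $\tau_0=0$. Then $\tau_i\uparrow\sigma$. Define $\Phi(0)=I$ and
\[
\Phi(\tau)=\Phi(\tau_{i-1})\,e^{(\tau-\tau_{i-1})(A_1-\lambda_iB)},\qquad\tau_{i-1}<\tau\le\tau_i .
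\]
The family $\Phi$ is strongly continuous on $[0,\sigma)$, and $\|\Phi(\tau)\|\le2$. By the order of the list, $\Phi((1-2^{-n})\sigma)=Q_1\cdots Q_n$. If $\|x-x_n\|\le r/4$, then
\[
\|Q_1\cdots Q_nx\|\le2\|Q_nx_n\|+2\|x-x_n\|\le r .
\]
Hence
\[
\theta(x)=\min\{\tau\in[0,\sigma):\ \|\Phi(\tau)x\|\le r\}
\]
is defined for every $x\in X$. It vanishes exactly when $\|x\|\le r$. It is lower semicontinuous, because $(\tau,x)\mapsto\Phi(\tau)x$ is continuous. For $\|x\|>r$, set $h(x)=\lambda_i$, where $\tau_{i-1}<\theta(x)\le\tau_i$.

\emph{Step 2: reaching the ball of radius $r$.} Let $\tau_{i-1}<\theta(x_0)\le\tau_i$ and $x(t)=e^{t(A_1-\lambda_iB)}x_0$. For $0\le t\le\theta(x_0)-\tau_{i-1}$ we have $\Phi(\theta(x_0)-t)x(t)=\Phi(\theta(x_0))x_0$, and therefore
\begin{equation}\label{togo}
\theta(x(t))\le\theta(x_0)-t .
\end{equation}
So $x(t)$ enters the closed set $\{\theta\le\tau_{i-1}\}$ at a first time, which is positive. Before that time, $h(x(t))=\lambda_i$. We restart from the entry point, whose index is smaller than $i$. After at most $i$ such stages, we obtain a solution of $\dot x=A_1x-h(x)Bx$ that ends in the ball $\{\|x\|\le r\}$. Its gain is a right-continuous step function, and \eqref{togo} holds throughout. In particular, its duration is less than $\sigma$, and
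\begin{equation}\label{inv}
e^{\omega\theta(x(t))}\|x(t)\|\le e^{\omega\theta(x_0)}\|x_0\| .
\end{equation}

\emph{Step 3: the feedback.} For $m\ge0$ put $r_m=4^{-m}$, and choose $0<\sigma_m\le2^{-m-1}\rho(r_{m+1})$ with $e^{\omega\sigma_m}\le2$. Let $\theta_m,h_m$ be given by Step 1 for $(r,\sigma)=(r_{m+1},\sigma_m)$. Set $Z_0=X$ and
\[
Z_m=\{x\in X:\ e^{\omega\theta_m(x)}\|x\|\le2r_m\},\qquad m\ge1 .
\]
For $m\ge1$, $Z_m$ is closed and lies between the closed balls of radii $r_m$ and $2r_m$. The sets $Z_m$ thus decrease to $\{0\}$. Define the Borel function $k$ by
\[
k(0)=0,\qquad k=h_m\ \text{ on }Z_m\setminus Z_{m+1}.
\]

Let $x_0\in Z_m\setminus Z_{m+1}$, so that $\|x_0\|>r_{m+1}$. By \eqref{inv}, the solution of Step 2 for $h_m$ stays in $Z_m$. It enters $Z_{m+1}$ at a first time, which lies in $(0,\sigma_m)$, and until then its gain is $k(x(t))$. At that time its norm is at least $r_{m+1}>2r_{m+2}$, so it lies in $Z_{m+1}\setminus Z_{m+2}$. Repeating the argument, we obtain a solution with locally bounded gain on $[0,T_1)$, which tends to zero as $t\uparrow T_1$, and
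\[
T_1\le\sum_{i\ge m}\sigma_i\le\rho(r_{m+1})\le\rho(\|x_0\|).
\]
We extend it by zero.

\emph{Step 4: uniqueness.} If two solutions agree at time $t$, their gains agree at $t$. The gains are right-continuous and integer-valued, so they equal the same constant on some $[t,t+\varepsilon)$. The solutions then agree on this interval. By continuity, two solutions with the same initial state agree for all times.

Lemma \ref{lem:lift} now gives (iii) and \eqref{settle}. The last assertion follows by taking $\rho$ to be a small constant and using Proposition \ref{prop:nec}.
\end{proof}

\begin{remark}
Passing from controllability to a discontinuous feedback is a classical idea in finite dimension \cite{CLSS}. Ordering regions of constant control is the principle of the patchy feedback of Ancona and Bressan \cite{AB}. Here linearity and the bound $\|U_\kappa(t)\|\le e^{\omega t}$ take the place of local compactness.
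\end{remark}

\subsection{A locally Lipschitz feedback when the kernel is invariant}

The equality $\ker B=\W$ means that $\ker B$ is invariant under $S(t)$. It holds whenever $B$ is injective. Separability is not needed in this case.

\begin{theorem}\label{thm:lip}
Assume $\ker B=\W$. Then \eqref{sys} can be made globally finite-time stable if and only if \Hy4 holds.

More precisely, assume \Hy4, and let $g:(0,\infty)\to(0,\infty)$ be locally Lipschitz with $\Gamma(r)=\int_0^rds/g(s)<\infty$. There is $k:X\to[0,\infty)$, locally Lipschitz on $X\setminus\{0\}$, such that \eqref{sys} with $u=-k(Py)$ is globally finite-time stable, \eqref{settle} holds, and
\[
T_1(y_0)\le\Gamma(\|Py_0\|).
\]
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:nec}. For sufficiency we work with \eqref{red}. The operator $B$ is injective on $X$, so $e^{-sB}x\to0$ as $s\to\infty$ for every $x\in X$, by the spectral theorem.

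\emph{Step 1: barrier functions.} For an integer $j\ge1$, let $\mathcal K_j$ be the set of locally integrable gains $\kappa:[0,\infty)\to[j,\infty)$, and put
\[
p_j(x)=\sup_{\kappa\in\mathcal K_j}\ \min\Big\{\|\bar U_\kappa(t)x\|:\ t\ge0,\ \int_0^t\kappa\le j\Big\}.
\]
Only times $t\le1$ occur, so $p_j$ is Lipschitz with constant $e^\omega$. From the definition, $p_{j+1}(x)\le p_j(x)\le\|x\|$. We need three more properties.
\begin{itemize}
\item[(a)] $p_j(x)\to0$ as $j\to\infty$.
\item[(b)] $\|e^{-jB}x\|\le p_j(x)$.
\item[(c)] Let $z$ be a mild solution on $[t_1,t_2]$ with an integrable gain $\ge j$. If $\|z(t)\|>p_j(z(t_1))$ on $[t_1,t_2]$, then $p_j(z(t_2))\le p_j(z(t_1))$.
\end{itemize}
For (a), fix $s>0$ and let $j\ge s$. The integral of any $\kappa\in\mathcal K_j$ reaches $s$ by time $s/j$. Lemma \ref{lem:fast} gives $\limsup_jp_j(x)\le\|e^{-sB}x\|$, and we let $s\to\infty$.

For (b), take constant gains tending to infinity. Lemma \ref{lem:fast} gives $p_j(x)\ge\min_{0\le s\le j}\|e^{-sB}x\|=\|e^{-jB}x\|$.

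For (c), continue $z$ after $t_2$ with any $\kappa\in\mathcal K_j$. The concatenated gain, counted from $t_1$, belongs to $\mathcal K_j$. So the norm is at most $p_j(z(t_1))$ at some time when the integral of the gain from $t_1$ is at most $j$. By assumption this time is later than $t_2$, and the integral from $t_2$ is also at most $j$. Taking the supremum over $\kappa$ proves (c).

\emph{Step 2: the feedback.} Let $a_j=1-\frac1{j+2}$ for $j\ge0$. Let $\chi_j$ equal $0$ on $[0,a_{j-1}]$, equal $1$ on $[a_j,\infty)$, and be affine in between. Put
\[
\beta(x)=\sum_{j\ge1}j^2\chi_j(p_j(x)).
\]
By (a) and monotonicity in $j$, this sum is locally finite. So $\beta$ is locally Lipschitz, and it vanishes for $\|x\|\le\frac12$. If $p_j(x)\le a_j$, then $p_i(x)\le a_{i-1}$ for all $i>j$. Therefore
\begin{equation}\label{betabound}
p_j(x)\le a_j\quad\Longrightarrow\quad\beta(x)\le j^3 .
\end{equation}
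Define $k(0)=0$ and, for $x\ne0$,
\begin{equation}\label{feedback}
k(x)=\frac{\omega\|x\|^2+\|x\|\,g(\|x\|)}{\langle Bx,x\rangle}+\sum_{m\in\Z}\big(4-2^{-m}\|x\|\big)_+\,\beta(2^{-m}x).
\end{equation}
The $m$-th term vanishes unless $2^{m-1}<\|x\|<2^{m+2}$. Hence $k$ is locally Lipschitz on $X\setminus\{0\}$.

\emph{Step 3: decay.} Let $x$ be the maximal solution from $x_0\ne0$ given by Lemma \ref{lem:cont}, defined on $[0,T_1)$, and let $\kappa(t)=k(x(t))$. By \eqref{energy}, the upper right derivative satisfies $D^+\|x\|\le-g(\|x\|)$. So $\|x(t)\|$ decreases and $\Gamma(\|x(t)\|)\le\Gamma(\|x_0\|)-t$. In particular, $T_1\le\Gamma(\|x_0\|)$.

\emph{Step 4: the solution reaches zero.} Suppose that $r=\lim_{t\uparrow T_1}\|x(t)\|>0$. We show that $\kappa$ is bounded, which contradicts Lemma \ref{lem:cont}.

Only the finitely many $m$ with $2^{m+2}>r$ and $2^{m-1}<\|x_0\|$ contribute to \eqref{feedback} along the solution. Fix one of them and put $z=2^{-m}x$, a mild solution with the same gain $\kappa$. Choose $t_0<T_1$ with $\eta=4-\|z(t_0)\|>0$. By (a), there is $j\ge1/\eta$ with $p_j(z(t_0))\le a_j$. We claim that
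\begin{equation}\label{barrier}
p_j(z(t))\le a_j,\qquad t_0\le t<T_1 .
\end{equation}
Otherwise there are $t_0\le t_1<t_2$ with $p_j(z(t_1))=a_j<p_j(z(t))$ for $t\in(t_1,t_2]$. On $[t_1,t_2]$ we then have $\kappa\ge\eta j^2\ge j$ and
\[
\|z(t)\|\ge\|z(t_2)\|\ge p_j(z(t_2))>a_j .
\]
Property (c) gives $p_j(z(t_2))\le a_j$, a contradiction. By \eqref{barrier} and \eqref{betabound}, the series in \eqref{feedback} is bounded along the solution.

It remains to bound the first term of \eqref{feedback}. Use \eqref{barrier} for the index $m$ with $2^{m+1}\le r<2^{m+2}$. By (b), $\|e^{-jB}z\|\le1\le\frac12\|z\|$ on $[t_0,T_1)$. Since $I-e^{-2jB}\le2jB$,
\[
\tfrac34\|z\|^2\le\|z\|^2-\|e^{-jB}z\|^2\le2j\langle Bz,z\rangle .
\]
Thus $\langle Bx,x\rangle\ge3r^2/(8j)$ on $[t_0,T_1)$, and $\kappa$ is bounded.

Hence $r=0$. We extend $x$ by zero and apply Lemma \ref{lem:lift}.
\end{proof}

When the kernel contains enough regular vectors, its invariance cannot be dispensed with.

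\begin{corollary}\label{cor:smooth}
If $\ker B=\W$, then \Hy0 holds. The converse is true if $\ker B\cap D(A^*)$ is dense in $\ker B$, for instance if $A$ is bounded or $B$ has finite rank.
\end{corollary}

\begin{proof}
Let $\ker B=\W$. Apply the gain $s/h$ on $[0,h]$ and the gain $0$ afterwards. Letting $h\to0$ and then $s\to\infty$, Lemma \ref{lem:fast} gives \Hy0.

Conversely, let $y_0\in X\cap\ker B$ be a unit vector. Choose $z\in\ker B\cap D(A^*)$ with $\|z-y_0\|\le\frac18$. For $y=U_\kappa(\cdot)y_0$ with $\kappa\ge0$, we have $\frac d{dt}\langle y,z\rangle=\langle y,A^*z\rangle$. If $e^{\omega t}\le2$, it follows that
\[
\|Py(t)\|\ge\langle y(t),y_0\rangle\ge\langle y(t),z\rangle-\tfrac14\ge\tfrac58-2t\|A^*z\| .
\]
So \Hy0 fails for small $t$.
\end{proof}

\begin{remark}
1) By Proposition \ref{prop:old}, Theorem \ref{thm:lip} applies under \Hy1--\Hy4. With $g(r)=\gamma^{1-\mu}(r^{1-2\mu}+r^{1+2\mu})$ it gives
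\[
T_1(y_0)\le\frac{\arctan\|Py_0\|^{2\mu}}{2\mu\gamma^{1-\mu}}\le\min\Big(\frac{\langle By_0,y_0\rangle^\mu}{2\gamma\mu},\ \frac{\pi}{4\mu\gamma^{1-\mu}}\Big).
\]
This recovers \eqref{old} and adds a bound independent of $y_0$. In this coercive case the series in \eqref{feedback} can be dropped, and $x\mapsto k(x)Bx$ is then continuous at $0$.

2) Without \Hy3, the term $uBy$ cannot be kept bounded in general. Let $A=0$, $Be_n=2^{-n}e_n$ in an orthonormal basis, and $y_0=\sum_{n\ge1}e_n/n$. For $2^n\le s\le2^{n+1}$ we have $\|Be^{-sB}y_0\|\ge e^{-2}2^{-n}/n$. Any damping control that brings $y_0$ to zero therefore satisfies
\[
\int_0^{T^*}\|uBy\|\,dt=\int_0^\infty\|Be^{-sB}y_0\|\,ds=\infty .
\]
\end{remark}

\section{Finite-time stability of self-adjoint systems}

In this section $A$ is self-adjoint, with form domain $V=D(|A|^{1/2})$. For $\lambda\ge0$, put
\[
L_\lambda=(\omega+1)I-A+\lambda B\ge I,
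\]
and let $q_\lambda$ be the form of $L_\lambda$ on $V$. For a bounded gain, the mild solution is the usual variational solution. It belongs to $L^2(0,T;V)$, and for $z\in V$ and almost every $t$,
\begin{equation}\label{var}
\tfrac12\tfrac d{dt}\|y\|^2=(\omega+1)\|y\|^2-q_{\kappa}(y,y),\qquad
\tfrac d{dt}\langle y,z\rangle=(\omega+1)\langle y,z\rangle-q_{\kappa}(y,z).
\end{equation}

\begin{theorem}\label{thm:sa}
Let $A$ be self-adjoint. The following statements are equivalent.
\begin{itemize}
\item[(a)] $V\cap\ker B=\{0\}$.
\item[(b)] Statement (ii) of Theorem \ref{thm:main} holds.
\item[(c)] For every nondecreasing $\rho:(0,\infty)\to(0,\infty)$, there is $k:\calH\to[0,\infty)$, locally Lipschitz on $\calH\setminus\{0\}$, such that \eqref{sys} with $u=-k(y)$ is globally finite-time stable and $T^*(y_0)\le\rho(\|y_0\|)$ for $y_0\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (b).

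Assume (b). Then \Hy0 and \Hy4 hold, and $\W=\{0\}$ because $S(t)$ is injective. Suppose that $z\in V\cap\ker B$ is a unit vector, and let $y=U_\kappa(\cdot)z$ for a step gain $\kappa\ge0$. The first identity in \eqref{var} bounds $\int_0^1q_0(y,y)$ independently of $\kappa$. Since $q_\kappa(y,z)=q_0(y,z)$, the second gives $|\langle y(t),z\rangle-1|\le C\sqrt t$ for $t\le1$, with $C$ independent of $\kappa$. In view of Lemma \ref{lem:step}, this contradicts \Hy0. So (a) holds.

Now assume (a). For $t>0$ we have $S(t)\W\subset V\cap\ker B$, so $\W=\{0\}$.

\emph{Step 1: implicit gains.} The function $F(\lambda,y)=\langle L_\lambda^{-1}y,y\rangle$ is smooth on $(0,\infty)\times\calH$. Write $w_\lambda=L_\lambda^{-1}y$. By (a),
\[
\partial_\lambda F(\lambda,y)=-\langle Bw_\lambda,w_\lambda\rangle<0\qquad(y\ne0).
\]
Moreover, $q_0(w_\lambda,w_\lambda)+\lambda\langle Bw_\lambda,w_\lambda\rangle=F(\lambda,y)\le\|y\|^2$. So $w_\lambda$ is bounded in $V$, and its weak cluster points as $\lambda\to\infty$ lie in $V\cap\ker B$. Hence $F(\lambda,y)\to0$. This is a case of the monotone convergence theorem for forms \cite{Si}.

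Let $r_m=2^{-m}$ for $m\ge0$, and choose a decreasing positive sequence with
\[
\varepsilon_m\le r_{m+1}^2\min\Big(\frac1{2(\omega+1)},\ 2^{-m-1}\rho(r_{m+1})\Big).
\]
Put $h_m(y)=\min\{\lambda\ge1:F(\lambda,y)\le\varepsilon_m\}$. Then $1\le h_m\le h_{m+1}$. By the implicit function theorem, $h_m$ is locally the maximum of $1$ and a smooth function, so it is locally Lipschitz. Define $k(0)=0$, $k=h_0$ for $\|y\|\ge1$, and
\[
k=\max\big\{h_m,\ \min\{h_{m+1},\psi_mh_{m+1}^2\}\big\},\qquad\psi_m(y)=\frac{r_m-\|y\|}{r_{m+1}},
\]
for $r_{m+1}\le\|y\|\le r_m$. The definitions agree on the spheres $\|y\|=r_m$, where $k=h_m$. Thus $k$ is locally Lipschitz on $\calH\setminus\{0\}$.

\emph{Step 2: decay.} Let $y$ be the maximal solution of Lemma \ref{lem:cont}, on $[0,T_1)$, with gain $\kappa$. Put $D_0=\{\|y\|\ge r_1\}$ and $D_m=\{r_{m+1}\le\|y\|\le r_m\}$ for $m\ge1$. On $D_m$ we have $k\ge h_m$, so the Cauchy--Schwarz inequality gives
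\[
\|y\|^4\le F(\kappa,y)\,q_\kappa(y,y)\le\varepsilon_m\,q_\kappa(y,y).
\]
By \eqref{var} and the choice of $\varepsilon_m$, we obtain $\frac d{dt}\|y\|^{-2}\ge1/\varepsilon_m$ for almost every $t$ with $y(t)\in D_m$. The norm therefore decreases, and the time spent in $D_m$ is at most $\varepsilon_mr_{m+1}^{-2}\le2^{-m-1}\rho(r_{m+1})$. Only sets $D_m$ with $r_{m+1}\le\|y_0\|$ are visited, so $T_1\le\rho(\|y_0\|)$.

\emph{Step 3: the solution reaches zero.} Suppose that $r=\lim_{t\uparrow T_1}\|y(t)\|>0$. There are $n\ge0$ and $K\ge1$ such that, for $t$ near $T_1$,
\[
\|y(t)\|\ge r_n,\qquad\kappa(t)\le h_n(y(t)),\qquad\kappa(t)=h_n(y(t))\ \text{ if }h_n(y(t))>K .
\]
Indeed, if $r\ge1$, take $n=0$ and $K=1$. If $r_{m+1}\le r<r_m$, then $\psi_m(y(t))\ge\eta$ near $T_1$ for some $\eta\in(0,1]$, and we take $n=m+1$ and $K=1/\eta$.

Since $AL_\lambda^{-1}$ is bounded, $t\mapsto L_\lambda^{-1}y(t)$ is of class $C^1$. By symmetry of $L_\lambda^{-1}$, the function $G(\lambda,t)=F(\lambda,y(t))$ is of class $C^1$, with
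\[
\partial_tG(\lambda,t)=2\big\langle(A-\kappa(t)B)L_\lambda^{-1}y(t),\,y(t)\big\rangle .
\]
Consider the open set of times near $T_1$ at which $h_n(y(t))>K$. There $G(\kappa(t),t)=\varepsilon_n$, and
\[
(\partial_tG)(\kappa(t),t)=2(\omega+1)\varepsilon_n-2\|y(t)\|^2<0 .
\]
As $\partial_\lambda G<0$, the implicit function theorem shows that $h_n(y(t))=\kappa(t)$ has a negative derivative on this set. So $h_n(y(t))$ is bounded near $T_1$, and hence so is $\kappa$. This contradicts Lemma \ref{lem:cont}. Therefore $r=0$, and Lemma \ref{lem:lift} gives (c).
\end{proof}

\section{Applications}

\subsection{Heat equation}

Let $\Omega\subset\R^d$ be open and $0\le b\in L^\infty(\Omega)$. In $L^2(\Omega)$, consider
\begin{equation}\label{heat}
y_t=\Delta y+u(t)\,b(x)\,y,\qquad y|_{\partial\Omega}=0 .
\end{equation}
Here the necessary condition holds with no restriction on the sign of $u$ or on the time.

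\begin{corollary}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The only $z\in H^1_0(\Omega)$ with $bz=0$ almost everywhere is $z=0$.
\item[(b)] Every initial state of \eqref{heat} is brought to zero in finite time by some admissible control.
\item[(c)] For every $T>0$, a stationary damping feedback, locally Lipschitz outside $0$, makes \eqref{heat} globally finite-time stable with $T^*\le T$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:sa} shows that (a) implies (c), and (c) implies (b).

If (a) fails, there is a unit vector $z\in L^2(\Omega)$ with $z\in H^1_0(\Omega)$ and $bz=0$. Replacing it by $|z|$, we may assume $z\ge0$. Let $\kappa$ be a step gain of any sign, and let $\lambda\ge\max|\kappa|$. By the comparison principle, $U_\kappa(t)z\ge e^{t(\Delta-\lambda b)}z$. Jensen's inequality for the spectral measure of $z$ then gives
\[
\langle U_\kappa(t)z,z\rangle\ge\langle e^{t(\Delta-\lambda b)}z,z\rangle\ge e^{-t\|\nabla z\|^2}.
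\]
By Lemma \ref{lem:step}, every trajectory from $z$ satisfies the same bound, so (b) fails.
\end{proof}

Stabilization is thus impossible if $b$ vanishes on a ball in $\Omega$. On the other hand, let $\Omega$ be bounded, let $O\subset\R$ be open and dense, and let $b$ be the indicator function of $\{x\in\Omega:x_1\in O\}$. Extended by zero, a function of $H_0^1(\Omega)$ has a representative that is continuous on almost every line parallel to the $x_1$-axis. Hence (a) holds. The control region can have arbitrarily small measure. In that case $\ker B$ is infinite-dimensional while $\W=\{0\}$, so \cite[Theorem 3.4]{FLO} does not apply.

\subsection{Transport and coupled transport-heat equations}

Consider $y_t+y_x=u(t)b(x)y$ in $L^2(\R/\Z)$, with $b$ bounded, nonnegative and not zero. Then $\W=\{0\}$ and
\[
\big(e^{t(A-\lambda B)}y_0\big)(x)=y_0(x-t)\exp\Big(-\lambda\int_0^tb(x-s)\,ds\Big).
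\]
If $b$ has positive integral on every interval, \Hy0 follows by dominated convergence. Theorem \ref{thm:main} then gives stabilization in any prescribed time. If $b$ vanishes on an interval, a state supported in its left half is translated unchanged for a positive time, and \Hy0 fails.

Next, let $\Omega=(0,1)^2$ and $0<h<1$. We take the coupled system of \cite[Section 5.2]{FLO} with degenerate coefficients:
\[
\Phi_t=\Delta\Phi+u\,b_1\Phi,\qquad\Psi_t=-\Psi_{x_1}-\Psi_{x_2}+u\,b_2\Psi ,
\]
with the Neumann condition for $\Phi$ and zero inflow for $\Psi$. Assume that $b_1,b_2$ are bounded, that $b_1>0$ almost everywhere, and that $b_2$ is positive almost everywhere on $(0,h)^2$ and zero elsewhere. The kernel
\[
\ker B=\{(0,\Psi):\ \Psi=0\text{ on }(0,h)^2\}
\]
is invariant, and following the characteristics gives $\delta=1-h$. Assumption \Hy1 fails, since the flow carries mass out of $(0,h)^2$, and \Hy3 fails if $\operatorname{ess\,inf}b_1=0$. Still, for every $T>1-h$, Theorem \ref{thm:lip} gives a feedback with $T^*\le T$. No control achieves a uniform bound below $1-h$.

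\subsection{Wave and beam equations}

Let $\Lambda$ be a self-adjoint operator on a Hilbert space $E$ whose spectrum consists of eigenvalues $\nu_n^2$, of any multiplicity, with $0<\nu_1<\nu_2<\dots\to\infty$. Consider
\begin{equation}\label{wave}
w''+\Lambda w=u(t)\,w'
\end{equation}
in $\calH=D(\Lambda^{1/2})\times E$, so that $B(w,v)=(0,v)$. Here $\W=\{0\}$, while $\ker B\ne\{0\}$ has the dense subspace $D(\Lambda)\times\{0\}\subset D(A^*)$. So \Hy2 fails by Proposition \ref{prop:old}; the same argument shows that \Hy2 fails in the wave example of \cite[Section 5.3]{FLO}. By Corollary \ref{cor:smooth}, \Hy0 fails too, and damping cannot stop all solutions in arbitrarily small time.

Extinction in a longer time can still be possible, with a gain that depends on time. Put $N(r)=\#\{n:\nu_n\le r\}$.

\begin{proposition}\label{prop:wave}
1) Suppose that every $\nu_n$ belongs to $\bigcup_{i\ge1}(\pi/\ell_i)\N$, for a finite or countable family of numbers $\ell_i>0$ with $\ell=\sum_i\ell_i<\infty$. For every $\varepsilon>0$, there is a damping control, independent of the initial state, that brings every solution of \eqref{wave} to rest by time $\varepsilon+\ell$.

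2) Let $w_0\in D(\Lambda^{1/2})$ have a nonzero component in every eigenspace. If a damping control brings $(w_0,0)$ to rest at time $T$, then $\liminf_{r\to\infty}N(r)/r\le T/\pi$.
\end{proposition}

\begin{proof}
1) Put $t_{-1}=0$, $t_0=\varepsilon$ and $t_i=t_{i-1}+\ell_i$ for $i\ge1$. Take
\[
\kappa(t)=\frac2{t_i-t}\quad\text{on }[t_{i-1},t_i),\ i\ge0,\qquad\kappa(t)=0\quad\text{for }t\ge\varepsilon+\ell .
\]
In an orthonormal eigenbasis, each coordinate solves $f''+\kappa f'+\nu^2f=0$. Its energy $f'^2+\nu^2f^2$ is nonincreasing, so $f$ has a limit at $t_i$. With $K(t)=\int_{t_{i-1}}^t\kappa$,
\[
f'(t)=e^{-K(t)}f'(t_{i-1})-\nu^2\int_{t_{i-1}}^te^{K(\tau)-K(t)}f(\tau)\,d\tau\longrightarrow0\qquad(t\uparrow t_i).
\]
Thus $f'(t_i)=0$ for all $i\ge0$.

Now let $\nu\ell_i\in\pi\N$ and $s=t_i-t$. The function $\sin\nu s-\nu s\cos\nu s$ solves the equation on $[t_{i-1},t_i)$. At $s=\ell_i$ it is nonzero, and its derivative $\nu^2s\sin\nu s$ vanishes. So $f$ is a multiple of it, and $f(t_i)=f'(t_i)=0$. Each coordinate is therefore zero from some $t_i$ on. Dominated convergence over the coordinates shows that the state is continuous in $\calH$ and vanishes at time $\varepsilon+\ell$.

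2) For a step gain $\kappa\ge0$ and $\zeta\in\mathbb C$, solve
\[
p'=\zeta q,\qquad q'=-\zeta p-\kappa q,\qquad p(0)=1,\quad q(0)=0,
\]
and put $F_\kappa(\zeta)=p(T)$. This function is entire and even, with $F_\kappa(0)=1$. From $(|p|^2+|q|^2)'\le2|\operatorname{Im}\zeta|(|p|^2+|q|^2)$ we get $|F_\kappa(\zeta)|\le e^{T|\operatorname{Im}\zeta|}$.

Under the gain $\kappa$, the component of $w(T)$ in the $n$-th eigenspace is $F_\kappa(\nu_n)$ times that of $w_0$. By Lemma \ref{lem:step} and Montel's theorem, there is an entire function $F$ with the same bound, with $F(0)=1$ and with $F(\pm\nu_n)=0$ for all $n$. Jensen's formula gives
\[
2\int_0^R\frac{N(r)}r\,dr\le\frac1{2\pi}\int_0^{2\pi}TR\,|\sin\vartheta|\,d\vartheta=\frac{2TR}\pi ,
\]
and the claim follows.
\end{proof}

For the string on $(0,1)$ we have $\nu_n=n\pi$. The two parts then show that the infimum of the times in which damping controls stop all finite-energy solutions is exactly $1$. Part 1 with $\ell_n=\pi/\nu_n$ applies whenever $\sum1/\nu_n<\infty$, and so covers hinged and clamped beams. For $\nu_n=n^\alpha$, all solutions can be stopped in finite time by damping if and only if $\alpha\ge1$.

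\begin{remark}
Treating the frequencies one after another is an idea of Ghisi, Gobbino and Haraux \cite{GGH}, who obtain fast decay with locally integrable gains and point out the role of $\sum1/\nu_n$. The gain $2/(t_i-t)$ is a counterpart in time of the singular spatial damping of Castro and Cox \cite{CC}.
\end{remark}

\section{Conclusion}

For a quasi-contractive semigroup and a bounded operator $B=B^*\ge0$ in a separable space, conditions \Hy0 and \Hy4 characterize finite-time stabilization by a stationary damping feedback under which small states reach $\W$ in small time. The feedback can be taken locally Lipschitz outside $\W$ when $\ker B$ is invariant or $A$ is self-adjoint. We do not know whether this regularity can always be achieved under \Hy0 and \Hy4. The wave equation shows that, without the small-time requirement, extinction can depend on the density of the spectrum. We have no general characterization in that setting.

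\end{document}
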